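\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dD}{d_{\bar{\mathcal{D}}}}
\newcommand{\Rm}{R_{\max}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Coupling Proof of the Error Bound for the Two-way Deconfounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the finite-sample error bound of \citet{yu2024} for off-policy evaluation under two-way unmeasured confounding. We couple each simulated trajectory with a trajectory of the true system. One inequality then controls the errors of the fitted transition function and the fitted confounders together, and what remains is the variance of a sample mean. The argument covers the Monte Carlo error and reduces the dependence on the coverage coefficient from $C$ to $\sqrt C$. The original proof relies on three conditions that its statement omits. We make them explicit, and show by counterexamples that the bound is false without them.
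\end{abstract}

\section{Introduction}\label{sec:intro}

Off-policy evaluation (OPE) estimates the value of a policy from data collected under a different one. The task is harder when hidden variables drive both the recorded actions and their outcomes. The two-way deconfounder of \citet{yu2024} handles the case where each hidden variable belongs either to a trajectory or to a time point. It fits these variables along with the dynamics, and then simulates the target policy. For $N$ trajectories of length $T$, their main result (Theorem 1) is
\begin{equation}\label{eq:target}
\E|\widehat\eta^\pi-\eta^\pi|\le CT\Rm\varepsilon_{\cP}+cT\Rm\varepsilon_{U,W}+c\Rm N^{-1/2}+c\Rm T^{\alpha-1}.
\end{equation}
Here $C$ measures coverage, $\varepsilon_{\cP}$ and $\varepsilon_{U,W}$ are estimation errors, and $\alpha$ measures dependence over time.

The earlier work relevant to this bound falls into three groups:
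\begin{enumerate}[leftmargin=*]
\item \textit{\textbf{Latent-factor methods}}: \citet{wang2019} proposed adjusting for estimated confounders, and \citet{bian2023} studied OPE with additive individual and time effects. The only proof of \eqref{eq:target} that we know is in \citet[Appendix B.5]{yu2024}. It splits the sample, uses four error terms, and propagates errors along the horizon twice.

\item \textit{\textbf{Simulation lemmas}}: Bounding the value error by one-step model errors goes back to \citet{kearns2002}; see also \citet{jiang2024}. The usual proofs telescope the Bellman equation. Changing measure on the squared error, at a cost of $\sqrt C$, is also a known device \citep[e.g.,][]{uehara2021}.

\item \textit{\textbf{Coupling arguments}}: Keeping two processes together until they first disagree is classical \citep{levin2017}. \citet{schulman2015} apply it to two policies, and \citet[Appendix D.3]{zhu2026} to a true and a learned model. \citet{lobel2024} use the related notion of overlap to obtain a tight simulation lemma. The coupling below is this standard one.
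\end{enumerate}

Our simplification lies in what the estimator is compared with. We compare it directly with the average reward that the same $N$ subjects would earn if they were actually run under the target policy. The coupling bounds the distance between the two, and the law of total variance bounds the fluctuation of that average. No value functions or expansions over paths are needed.

One qualification is necessary: read literally, the printed theorem is false. Its proof uses three things that its assumptions do not supply. These are a restriction on the range of the rewards, a stronger autocorrelation bound, and independence between the fitted model and the time effects. We prove \eqref{eq:target}, with the same leading coefficient, under these conditions or weaker ones. Appendix \ref{app:comparison} locates each of them in the original proof.

In summary, this paper provides: (1) a short, self-contained proof of \eqref{eq:target}; (2) a stronger bound with explicit constants, which also covers finitely many simulations and estimators without sample splitting; (3) counterexamples showing that none of the three conditions can be dropped.

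\section{Two-way Unmeasured Confounding}

This section recalls the model of \citet{yu2024}. All spaces are discrete, and the latent variables take values in Euclidean spaces. The data are generated as follows:
\begin{itemize}[leftmargin=*]
\item The pairs $(O_{i,1},U_i)$, $1\le i\le N$, of initial observations and individual effects are i.i.d. They are independent of the sequence of time effects $W=(W_1,\dots,W_T)$, whose law is arbitrary. The confounder of subject $i$ at time $t$ is $Z_{i,t}=(U_i,W_t)$.
\item Given these variables, the subjects evolve independently according to
\[
A_{i,t}\sim\pi_b(\bullet\mid O_{i,t},Z_{i,t}),\qquad
(R_{i,t},O_{i,t+1})\sim\cP(\bullet\mid A_{i,t},O_{i,t},Z_{i,t}).
\]
\end{itemize}
Write $\E^\pi$ for expectation when the target policy $\pi(\bullet\mid O_{i,t})$ replaces $\pi_b$. The quantity to be estimated is $\eta^\pi=(NT)^{-1}\sum_{i,t}\E^\pi R_{i,t}$. We also set
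\[
m_t=\E^\pi(R_{1,t}\mid W_1,\dots,W_t),\qquad
\sigma_T^2=\Var\Big(\frac1T\sum_{t=1}^T m_t\Big).
\]
Given $W$, the first $t$ steps involve only $W_1,\dots,W_t$. Hence $m_t=\E^\pi(R_{i,t}\mid W)$ for every $i$.

\section{Two-way Deconfounder}

We describe only the features of the estimator that enter the analysis.

\textbf{Fitted model.} Training assigns to subject $i$ a transition function $\widehat\cP_i$ and estimated confounders $\widehat Z_{i,t}=(\widehat U_i,\widehat W_t)$. In the main text of \citet{yu2024}, a single model $\widehat\cP_i=\widehat\cP$ is fitted to all the data. Their proof treats a cross-fitted version. There the subjects are divided into two folds, $\widehat Z_{i,t}$ comes from the fold containing $i$, and $\widehat\cP_i$ comes from the other fold. We allow both versions. Let $\cH$ be the $\sigma$-field generated by the data, the latent variables and all fitted quantities.

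\textbf{Model-based OPE.} For each $i$, simulate one trajectory from $O_{i,1}$, using the policy $\pi$ and the transitions $\widehat\cP_i(\bullet\mid a,o,\widehat Z_{i,t})$. Let $\widetilde\eta$ be the average of the $NT$ simulated rewards. The estimator $\widehat\eta^\pi$ is either an average of repetitions of $\widetilde\eta$, or their limit $\E(\widetilde\eta\mid\cH)$. In both cases, convexity gives
\begin{equation}\label{eq:jensen}
\E|\widehat\eta^\pi-\eta^\pi|\le\E|\widetilde\eta-\eta^\pi|.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

We begin with notation. Let $(I,J)$ be uniform on $\{1,\dots,N\}\times\{1,\dots,T\}$ and independent of everything else. Put $S_i=(O_{i,1},U_i,W)$. We work conditionally on a $\sigma$-field $\cF$, chosen in any one of three ways:
\begin{enumerate}[leftmargin=*]
\item[(a)] \textit{\textbf{Independent fit}}: $\cF$ is trivial, and each $\widehat\cP_i$ is independent of $S_i$. This is the setting in which the original proof operates.
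\item[(b)] \textit{\textbf{Cross-fitting}}: $\cF=\sigma(W)$, and the estimator is cross-fitted.
\item[(c)] \textit{\textbf{No sample splitting}}: $\cF=\sigma(S_1,\dots,S_N)$, and one model is fitted to all the data.
\end{enumerate}
In each setting,
\begin{equation}\label{eq:indep}
\widehat\cP_I\text{ and }S_I\text{ are independent given }\cF.
\end{equation}
In (a) and (b), this holds for each fixed $i$, and the conditional law of $S_i$ does not depend on $i$. In (c), $S_I$ is a function of $I$ once $\cF$ is given, while $\widehat\cP_I$ does not depend on $I$.

Let $\dD$ be the law of $(A_{I,J},O_{I,J},Z_{I,J})$ given $\cF$, and let $d^\pi$ be the corresponding law under $\pi$. In setting (a), these are exactly the distributions of \citet{yu2024}. With $\TV(p,q)=\frac12\|p-q\|_1$ and $x=(a,o,z)$, define
\[
\Delta_i(x)=\TV\big(\widehat\cP_i(\bullet\mid x),\cP(\bullet\mid x)\big).
\]

\medskip\noindent
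\textbf{Assumption 1} (Coverage). Almost surely, $d^\pi\le C\dD$ for a constant $C$. Necessarily $C\ge1$.

\medskip\noindent
\textbf{Assumption 2} (Boundedness). True and simulated rewards lie in an interval contained in $[-\Rm,\Rm]$. We denote its length by $B\le2\Rm$.

\medskip\noindent
\textbf{Assumption 3} (Transition error). For each $i$, $\E\sum_x\dD(x)\Delta_i(x)^2\le\varepsilon_{\cP}^2$.

\medskip\noindent
\textbf{Assumption 4} (Confounder error). Both $N^{-1}\sum_i\E\|\widehat U_i-U_i\|_2^2$ and $T^{-1}\sum_t\E\|\widehat W_t-W_t\|_2^2$ are at most $\varepsilon_{U,W}^2$; under cross-fitting, the latter bound holds for each fold. The maps $z\mapsto\widehat\cP_i(\bullet\mid a,o,z)$ are $L$-Lipschitz in total variation.

\medskip\noindent
\textbf{Assumption 5} (Autocorrelation). Let $\rho(s,t)$ be the correlation of $m_s$ and $m_t$, taken to be zero if either is constant, and let $\rho^+=\max(\rho,0)$. For some $K$ and $0\le\alpha\le1$, we have $\sum_{1\le s,t\le T}\rho^+(s,t)\le KT^{2\alpha}$. If the $m_t$ have equal variances, $\rho$ may replace $\rho^+$.

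\medskip
The Lipschitz property and the boundedness of the simulated rewards are both used in the original proof. The former is automatic when the true and fitted confounders lie in a fixed finite set: take $1/L$ to be the least distance between its points. The printed form of Assumption 5 is $\sum_{s\ne t}\rho(s,t)=O(T^{2\alpha})$. For $\alpha\ge1/2$, it implies ours whenever the correlations are nonnegative or the variances are equal. Section \ref{sec:sharp} shows that it does not suffice in general.

\medskip\noindent
\textbf{Theorem 1} (Finite-sample error bound). \textit{In each of the settings \textup{(a)--(c)}, Assumptions 1--4 imply}
\begin{equation}\label{eq:main}
\E|\widehat\eta^\pi-\eta^\pi|\le\frac{B(T+1)}{\sqrt3}\Big(\sqrt C\,\varepsilon_{\cP}+\sqrt2\,L\,\varepsilon_{U,W}\Big)+\frac{\Rm}{\sqrt N}+\sigma_T.
\end{equation}
\textit{Assumption 5 implies $\sigma_T\le\sqrt K\Rm T^{\alpha-1}$. Whenever this inequality holds and $B\le\sqrt{3C}\,\Rm$, the bound \eqref{eq:target} holds with $c=\max(4L,\,2+\sqrt K)$.}

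\medskip
The condition $B\le\sqrt{3C}\,\Rm$ serves only to match the printed leading coefficient. It holds for arbitrary rewards when $C\ge4/3$, and for every $C$ when the rewards have one sign. In the remaining cases, the same proof gives \eqref{eq:target} with its right side multiplied by $2/\sqrt3<1.16$.

The two parts of \eqref{eq:main} correspond to the two steps of the proof in Appendix \ref{app:main}:
\begin{enumerate}[leftmargin=*]
\item \textbf{Disagreement:} The first term bounds the reward affected when a simulated trajectory leaves its real counterpart.
\item \textbf{Fluctuation:} The other two terms bound the standard deviation of the average reward of the real trajectories.
\end{enumerate}

\section{Sharpness}\label{sec:sharp}

The results of this section are not used to prove Theorem 1. They show why its hypotheses differ from the printed ones. By the \emph{printed assumptions} we mean Assumptions 1--4 with $\cF$ trivial and no independence requirement, together with $\sum_{s\ne t}\rho(s,t)=O(T^{2\alpha})$.

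\medskip\noindent
\textbf{Proposition 1} (Counterexamples). \textit{Under the printed assumptions, \eqref{eq:target} can fail for every $c$ independent of $N$ and $T$. Each of the following can cause this on its own:}
\begin{enumerate}[leftmargin=2.5em]
\item[(i)] \textit{any values of $B$ and $C$ with $\sqrt{3C}\,\Rm<B\le2\Rm$;}
\item[(ii)] \textit{any exponent $\alpha<1/2$, or cancellation between correlations of opposite signs;}
\item[(iii)] \textit{dependence of the fitted model on $W$, even under cross-fitting.}
\end{enumerate}

On finite spaces, one can keep the unconditional distributions and still allow arbitrary dependence, at the cost of a larger constant.

\medskip\noindent
\textbf{Proposition 2} (Arbitrary dependence). \textit{Let Assumptions 1--4 hold with $\cF$ trivial, and let $d^\pi$ be supported on $k$ points. Without any independence requirement, \eqref{eq:main} holds with $kC$ in place of $C$. A factor of order $\sqrt k$ is unavoidable.}

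\begin{thebibliography}{11}

\bibitem[Bian et~al.(2023)]{bian2023}
Z.~Bian, C.~Shi, Z.~Qi, and L.~Wang.
\newblock Off-policy evaluation in doubly inhomogeneous environments.
\newblock arXiv:2306.08719, 2023.

\bibitem[Chiang et~al.(2022)]{chiang2022}
H.~D. Chiang, K.~Kato, Y.~Ma, and Y.~Sasaki.
\newblock Multiway cluster robust double/debiased machine learning.
\newblock \emph{Journal of Business \& Economic Statistics}, 40(3), 2022.

\bibitem[Jiang(2024)]{jiang2024}
N.~Jiang.
\newblock A note on loss functions and error compounding in model-based reinforcement learning.
\newblock arXiv:2404.09946, 2024.

\bibitem[Kearns and Singh(2002)]{kearns2002}
M.~Kearns and S.~Singh.
\newblock Near-optimal reinforcement learning in polynomial time.
\newblock \emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Levin and Peres(2017)]{levin2017}
D.~A. Levin and Y.~Peres.
\newblock \emph{Markov Chains and Mixing Times}.
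\newblock American Mathematical Society, second edition, 2017.

\bibitem[Lobel and Parr(2024)]{lobel2024}
S.~Lobel and R.~Parr.
\newblock An optimal tightness bound for the simulation lemma.
\newblock arXiv:2406.16249, 2024.

\bibitem[Schulman et~al.(2015)]{schulman2015}
J.~Schulman, S.~Levine, P.~Moritz, M.~I. Jordan, and P.~Abbeel.
\newblock Trust region policy optimization.
\newblock In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Uehara and Sun(2021)]{uehara2021}
M.~Uehara and W.~Sun.
\newblock Pessimistic model-based offline reinforcement learning under partial coverage.
\newblock arXiv:2107.06226, 2021.

\bibitem[Wang and Blei(2019)]{wang2019}
Y.~Wang and D.~M. Blei.
\newblock The blessings of multiple causes.
\newblock \emph{Journal of the American Statistical Association}, 114(528):1574--1596, 2019.

\bibitem[Yu et~al.(2024)]{yu2024}
S.~Yu, S.~Fang, R.~Peng, Z.~Qi, F.~Zhou, and C.~Shi.
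\newblock Two-way deconfounder for off-policy evaluation in causal reinforcement learning.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume~37, 2024. arXiv:2412.05783.

\bibitem[Zhu et~al.(2026)]{zhu2026}
H.~Zhu, Q.~Chen, Z.~Kou, W.~Li, F.~Wang, Y.~Cao, X.~Su, and Y.~Chen.
\newblock Dual-Frontier: When can an agent trust its world model?
\newblock arXiv:2609.26293, 2026.

\end{thebibliography}

\appendix

\section{Discussion}

\subsection{Comparison with the original proof}\label{app:comparison}

\citet[Appendix B.5]{yu2024} decompose the error into terms $I_1,\dots,I_4$. They replace the transition term $I_1$ by a population version and bound the cost of that replacement. They then expand the population version over action--observation paths for each time point, and repeat the propagation for the confounder term $I_2$. Step 1 below replaces all of this. The two errors are added within a single transition, so they are propagated only once. The coupling bounds an absolute difference, so no population version is needed. Step 2 is their treatment of $I_3$ and $I_4$, written as one variance decomposition.

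The three conditions mentioned in Section \ref{sec:intro} enter their proof as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{Reward range.} Their bound for $I_{1,1}^*$ uses $|\sum r(\cP-\widehat\cP)|\le\Rm\TV(\cP,\widehat\cP)$. In general this requires $B\le\Rm$. We need only $B\le\sqrt{3C}\,\Rm$. If $\varepsilon_{\cP}$ is instead measured in the $\ell_1$ distance, our transition term is halved, and \eqref{eq:target} follows with no condition on $B$.
\item \textbf{Autocorrelation.} Their bound for $I_4$ is $\sigma_T=O(\Rm T^{\alpha-1})$. Its derivation applies their Assumption 5 to a sum that includes the diagonal, and bounds covariances by $\Rm^2$ times correlations regardless of sign. We need only the resulting bound on $\sigma_T$.
\item \textbf{Independence.} Their change of measure treats $\widehat\cP$ as independent of the point at which it is evaluated, as in setting (a). Both folds share $W$, so cross-fitting guarantees this only conditionally on $W$, as in setting (b). The same obstacle is familiar for two-way clustered data \citep{chiang2022}.
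\end{enumerate}

\subsection{Limitations}

Like the original theorem, Theorem 1 takes $\varepsilon_{\cP}$ and $\varepsilon_{U,W}$ as inputs and does not show that training makes them small. In settings (b) and (c), coverage is conditional on $\cF$, which is a stronger requirement than unconditional coverage. The counterexamples concern what the assumptions imply. They make no claim about the output of a particular neural network.

\section{Proofs}

\subsection{Proof of Theorem 1}\label{app:main}

We write $\|Y\|_{L^2}=(\E Y^2)^{1/2}$. Two distributions $p,q$ can be sampled jointly so that the outcomes differ with probability $\TV(p,q)$: place the mass $\min(p,q)$, whose total is $1-\TV(p,q)$, on the diagonal, and pair the two remainders, which have disjoint supports, in any way. This is the \emph{maximal coupling}.

\begin{proof}
Given $\cH$, and independently for each $i$, run two trajectories from $O_{i,1}$ under $\pi$. The \emph{simulated} one uses $\widehat\cP_i(\bullet\mid a,o,\widehat Z_{i,t})$. The \emph{real} one, marked by a star, uses $\cP(\bullet\mid a,o,Z_{i,t})$. Until they first disagree, give them the same action and maximally couple their reward--observation pairs. Afterwards, run them independently. Given the joint past, each moves by its own transition rule, so each has the intended law. Their average rewards are $\widetilde\eta$ and $\eta^*=(NT)^{-1}\sum_{i,t}R^*_{i,t}$.

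\medskip\noindent
\textbf{Step 1.} Along the real trajectory, put $X^*_{i,t}=(A^*_{i,t},O^*_{i,t},Z_{i,t})$ and
\[
\delta_{i,t}=\Delta_i(X^*_{i,t})+L\|\widehat Z_{i,t}-Z_{i,t}\|_2.
\]
If pair $i$ has not disagreed before step $t$, the triangle inequality shows that its two transition laws are within $\delta_{i,t}$ in total variation. So its first disagreement occurs at step $t$ with probability at most $\E\delta_{i,t}$. In that event at most $T-t+1$ rewards differ, each by at most $B$. Therefore
\begin{equation}\label{eq:couple}
\E|\widetilde\eta-\eta^*|\le\frac{B}{NT}\sum_{i,t}(T-t+1)\,\E\delta_{i,t}
=B\,\E\big[(T-J+1)\delta_{I,J}\big]
\le\frac{B(T+1)}{\sqrt3}\,\|\delta_{I,J}\|_{L^2},
\end{equation}
by Cauchy--Schwarz and $\E(T-J+1)^2=(T+1)(2T+1)/6\le(T+1)^2/3$.

The law of the $i$-th real trajectory depends on $\cH$ only through $S_i$. By \eqref{eq:indep}, given $\cF$, the point $X^*_{I,J}$ is thus independent of $\Delta_I$, and its law is $d^\pi$. Assumptions 1 and 3 give
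\[
\E\,\Delta_I(X^*_{I,J})^2=\E\sum_xd^\pi(x)\Delta_I(x)^2\le C\varepsilon_{\cP}^2.
\]
Assumption 4 gives $\E\|\widehat Z_{I,J}-Z_{I,J}\|_2^2\le2\varepsilon_{U,W}^2$. Hence $\|\delta_{I,J}\|_{L^2}\le\sqrt C\varepsilon_{\cP}+\sqrt2L\varepsilon_{U,W}$.

\medskip\noindent
\textbf{Step 2.} Given $W$, the variable $\eta^*$ is an average of $N$ i.i.d.\ variables in $[-\Rm,\Rm]$ with mean $T^{-1}\sum_tm_t$. Since $\E\eta^*=\eta^\pi$,
\[
\big(\E|\eta^*-\eta^\pi|\big)^2\le\Var(\eta^*)=\E\Var(\eta^*\mid W)+\Var\E(\eta^*\mid W)\le\frac{\Rm^2}{N}+\sigma_T^2.
\]
Together with Step 1 and \eqref{eq:jensen}, this proves \eqref{eq:main}.

\medskip
It remains to read off \eqref{eq:target}. We have $\Cov(m_s,m_t)\le\Rm^2\rho^+(s,t)$, and $\Cov(m_s,m_t)=v\rho(s,t)$ if the $m_t$ have a common variance $v\le\Rm^2$. Summing over $s,t$ shows that Assumption 5 implies $\sigma_T\le\sqrt K\Rm T^{\alpha-1}$. We may assume $CT\varepsilon_{\cP}\le2$, since the error never exceeds $2\Rm$. If $B\le\sqrt{3C}\,\Rm$, the $\varepsilon_{\cP}$ term of \eqref{eq:main} is then at most
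\[
C(T+1)\Rm\varepsilon_{\cP}\le CT\Rm\varepsilon_{\cP}+2\Rm T^{\alpha-1}.
\]
The $\varepsilon_{U,W}$ term is at most $4LT\Rm\varepsilon_{U,W}$.
\end{proof}

\subsection{Proof of Proposition 1}\label{app:examples}

\begin{proof}
In all the examples, $\Rm=1$, $U_i$ is constant, $N=T^2$, and $T\to\infty$ through even values. The time effects are known or can be read from any one trajectory. We therefore estimate them exactly and may take $\varepsilon_{U,W}=T^{-2}$. Their possible values are at least $1/2$ apart, so $L=2$ is valid. The last three terms of \eqref{eq:target} are then $O(T^{\alpha-1})$, and we take $\alpha=1/2$ unless stated otherwise. Parts (i) and (iii) adapt the absorbing-state example of \citet{lobel2024}. In those two parts $m_t\equiv1$, so Assumption 5 holds in either form.

\medskip\noindent
\textbf{(i)} Let $W_t=t$. The observation lies in $\{0,1\}$, starts at $1$ and never changes. The reward is $1$ at observation $1$, and $1-B$ at observation $0$. There are two actions. The target policy always takes action $1$, and $\pi_b$ takes it with probability $1/C$, so the coverage coefficient is $C$.

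Fix $0<h<1$. Let $\widehat\cP$ agree with $\cP$ except at the points $(a,o,w)=(1,1,t)$. There it returns $(r,o')=(1-B,0)$ with probability $p_t=h(T-t+1)/T^2$, and $(1,1)$ otherwise. Then $\varepsilon_{\cP}^2=(CT)^{-1}\sum_tp_t^2$, and the right side of \eqref{eq:target} tends to $h\sqrt{C/3}$. Since $\sum_tp_t\le h$, the simulation jumps to $0$ at step $t$ with probability at least $(1-h)p_t$. Hence
\[
\eta^\pi-\E\widehat\eta^\pi\ge\frac{B(1-h)}{T}\sum_{t=1}^T(T-t+1)p_t\ge\frac{Bh(1-h)}3.
\]
This exceeds $h\sqrt{C/3}$ once $h$ is small enough that $B(1-h)>\sqrt{3C}$.

\medskip\noindent
\textbf{(ii)} Take one observation, one action, $R_{i,t}=(1+W_t)/2$, $\widehat\cP=\cP$ and $\varepsilon_{\cP}=T^{-2}$. For centered $W_t\in[-1,1]$, the error is $\widehat\eta^\pi-\eta^\pi=(2T)^{-1}\sum_tW_t$, and the right side of \eqref{eq:target} is $O(T^{\alpha-1})$.

First let the $W_t$ be independent uniform signs. The printed autocorrelation condition holds for every $\alpha\ge0$. By the central limit theorem, the mean absolute error is at least a constant times $T^{-1/2}$. So \eqref{eq:target} fails for $\alpha<1/2$.

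Next let $\xi$ be a single uniform sign, and put $W_t=\xi$ for odd $t$ and $W_t=-\xi/2$ for even $t$. Then $\rho(s,t)=(-1)^{s+t}$ and $\sum_{s\ne t}\rho(s,t)=-T$, so the printed condition holds with $\alpha=1/2$. The absolute error, however, is always $1/8$.

\medskip\noindent
\textbf{(iii)} Let $W_t=\xi$ for all $t$, with $\xi$ uniform on $\{1,\dots,n\}$. There is one action, so $C=1$. Observations lie in $\{0,\dots,n\}$ and start at $1$. The true transition returns $(r,o')=(1,w)$ if $o\ne0$, and $(0,0)$ if $o=0$. Thus $\eta^\pi=1$, and $O_{i,2}=\xi$ reveals $\xi$ to both folds.

Let the fitted model agree with $\cP$, except that at $w=\xi$ it replaces the outcome by $(0,0)$ with probability $1/T$. The unconditional $\dD$ gives mass $1/n$ to each value of $w$. Hence $\varepsilon_{\cP}^2=1/(nT^2)$, and the right side of \eqref{eq:target} tends to $n^{-1/2}$. On the other hand,
\[
\eta^\pi-\E\widehat\eta^\pi=1-\frac1T\sum_{t=1}^T\Big(1-\frac1T\Big)^t\longrightarrow e^{-1},
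\]
which is larger for $n\ge8$.
\end{proof}

\subsection{Proof of Proposition 2}

\begin{proof}
Independence was used only to bound the contribution of $\Delta_I(X^*_{I,J})$ to \eqref{eq:couple}. Put $D=(\sum_x\dD(x)\Delta_I(x)^2)^{1/2}$, so that $\Delta_I(x)\le D\,\dD(x)^{-1/2}$ on the support of $d^\pi$. The variable $D$ is independent of $J$, and $\E D^2\le\varepsilon_{\cP}^2$. Moreover,
\[
\E\big[\dD(X^*_{I,J})^{-1}\big]=\sum_{x:\,d^\pi(x)>0}\frac{d^\pi(x)}{\dD(x)}\le kC.
\]
By Cauchy--Schwarz,
\[
\E\big[(T-J+1)\Delta_I(X^*_{I,J})\big]\le\|(T-J+1)D\|_{L^2}\sqrt{kC}\le\frac{T+1}{\sqrt3}\sqrt{kC}\,\varepsilon_{\cP}.
\]
The confounder term and Step 2 are unchanged, which proves the bound. In example (iii) above, $k\le2n$, $B=C=1$ and $T\varepsilon_{\cP}=n^{-1/2}$, while the bias tends to $e^{-1}$ in absolute value. A factor of order $\sqrt k$ is therefore necessary.
\end{proof}

\end{document}
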